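\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[parfill]{parskip}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\thealgocf}{\Alph{algocf}}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mH}{\mathbb{H}}
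\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Prob}{Prob}

\title{On a Short Proof of the Approximation Ratio for\\
Commutative Quaternion Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Jiang, Wang and Zhu gave a randomized polynomial-time algorithm for maximizing the real part of a degree-$d$ commutative quaternion form on the unit sphere. Its guarantee involves the ratio $d^{-d}d!(\gamma\ln n/n)^{(d-2)/2}$ and takes a weaker form when $d$ is even. We derive this guarantee from one exact probability and two averages over roots of unity. The proof needs no tail estimates, tensor relaxation, induction or distinction between odd and even degrees. It also replaces $d^{-d}d!$ by an absolute constant. A short supplement covers the original algorithm, after a necessary correction to its last step for even $d$.
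\end{abstract}

\section{Introduction}

The \textit{commutative quaternions} of Segre \cite{Segre} form the commutative and associative real algebra
$$
\mH=\{q_0+q_1\bi+q_2\bj+q_3\bk:\ q_0,q_1,q_2,q_3\in\mR\},\qquad \bi^2=-1,\quad \bj^2=1,\quad \bi\bj=\bj\bi=\bk .
$$
He, Jiang, Wang and Zhu \cite{HJWZ}, motivated by applications in signal and image processing, began the study of \textit{polynomial optimization} over this algebra. The subject of this paper is the proof of their main theorem.

Their method comes from a line of work on forms of degree $d$ over spheres. In the real domain, He, Li and Zhang \cite{HLZ} obtained a ratio of order $n^{-(d-2)/2}$ by relaxing the form to a multilinear one and returning by polarization. So \cite{So}, building on Khot and Naor \cite{KN}, improved the order to $(\ln n/n)^{(d-2)/2}$. This order was later reached by random sampling \cite{HJLZ} and by sphere covering \cite{HHJL}. In the complex domain, relaxation and polarization were developed by Jiang, Li and Zhang \cite{JLZ} and by Fu, Jiang and Li \cite{FJL}. Bhattiprolu et al.\ \cite{BGGLT} proved comparable bounds for the sum-of-squares hierarchy. Jeronimo, Wu and Xu \cite{JWX} recently shortened that analysis, using high moments and polarization.

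The model studied in \cite{HJWZ} is
$$
(P)\qquad \max\ \re\bH(\bx)\quad \text{s.t.}\quad \bx\in\bS^n=\{\bx\in\mH^n:\|\bx\|=1\},
$$
where $\bH$ is a homogeneous polynomial of degree $d$ with coefficients in $\mH$, $\re$ takes the component $q_0$, and $\|\cdot\|$ is the Euclidean norm of $\mR^{4n}$. Let $v^*(P)$ be the optimal value, let $\underline v(P)$ be the minimum of $\re\bH$ on the unit ball, and put $\tau(P)=d^{-d}d!(\gamma\ln n/n)^{(d-2)/2}$. The main theorem \cite[Theorem 5.1]{HJWZ} states that, for any $\epsilon>0$ and $\gamma\in(0,n/\ln n)$, a randomized polynomial-time algorithm finds $\bx\in\bS^n$ such that, with probability at least $1-\epsilon$,
\begin{align}
\re\bH(\bx)&\ge\tau(P)\,v^*(P) &&\text{if $d$ is odd,}\label{eq.odd}\\
\re\bH(\bx)-\underline v(P)&\ge2\tau(P)\,v^*(P) &&\text{if $d$ is even.}\label{eq.even}
\end{align}
The proof there follows \cite{HJLZ}. It bounds the measure of a spherical cap by a Gaussian tail estimate and the Laurent--Massart inequality. It then runs an induction over the arguments of a multilinear relaxation, polarizes, and treats the two parities separately.

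We prove the single inequality $\re\bH(\bx)\ge2\tau(P)v^*(P)$ for all $d\ge 2$, which implies both \eqref{eq.odd} and \eqref{eq.even}. The starting point is that $\re\bH$ is the real part of a complex polynomial without conjugated variables, so Cauchy's coefficient estimate applies. One use of the estimate shows that the Hessian at a \textit{single} random point is large with sufficient probability. A second use turns a leading eigenvector of that Hessian into a good solution.

The ingredients are known, although we prove all that we use. Lemma \ref{le.cauchy} is the discrete Cauchy estimate, and Lemma \ref{le.exact} is classical (see \cite[Section 1.4]{Rudin}). Inequality \eqref{eq.round} is a discrete form of Harris's bound for derivatives of complex homogeneous polynomials \cite{Harris}. Leaving two degrees to an eigenvalue computation is standard \cite{HLZ,So}, and roots of unity serve to extract coefficients in \cite{BGGLT,FJL}. What we add is the way of combining these ideas, through Theorem \ref{thm.prob}, so that the multilinear relaxation is never needed.

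Section \ref{sec.pre} sets up the complex structure, and Section \ref{sec.prob} gives the probability inequality. Section \ref{sec.main} completes the proof. Section \ref{sec.relax}, on which that proof does not depend, establishes the guarantee for the particular algorithm of \cite{HJWZ} as well. For odd $d$ that algorithm is unchanged. For even $d$ we correct its last step, and Appendix A shows that \eqref{eq.even} can fail without a correction.

\section{Preliminaries}\label{sec.pre}

Throughout, $n\ge2$, $d\ge2$, $0<\epsilon<1$ and $0<\gamma<n/\ln n$. We use the convention $0^0=1$ and set
$$
t=\sqrt{\frac{\gamma\ln n}{n}}\in(0,1),\qquad p=(1-t^2)^{2n-1},\qquad \Omega=\{\zeta\in\mC:\zeta^{d+1}=1\}.
$$
As in \cite{HJWZ}, polynomial time refers to fixed $d$ and $\gamma$, and uniform sampling and eigenvector computations count as exact polynomial-time operations.

\subsection{Commutative Quaternions as Complex Pairs}

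Regard $\mC=\mR+\mR\bi$ as a subalgebra of $\mH$. The identity
$$
q_0+q_1\bi+q_2\bj+q_3\bk=(q_0+q_1\bi)+(q_2+q_3\bi)\bj
$$
identifies $\mH^n$ with the complex vector space $\mC^{2n}$, and $\bS^n$ with its unit sphere. Expanding $\bH$ with the help of commutativity and $\bj^2=1$ gives $\bH=h+\tilde h\bj$, where $h$ and $\tilde h$ are complex homogeneous polynomials of degree $d$ in the $2n$ complex coordinates. In particular, $\re\bH=\re h$.

For $0<\|\bx\|\le1$, choose $\lambda\in\mC$ with $|\lambda|=1$ and $\lambda^dh(\bx)=|h(\bx)|$, and put $[\bx]=\lambda\bx/\|\bx\|$. Let $[\boldsymbol 0]$ be any unit vector. By homogeneity,
\begin{equation}\label{eq.phase}
[\bx]\in\bS^n\quad\text{and}\quad\re\bH([\bx])\ge|h(\bx)|\qquad\text{whenever }\|\bx\|\le1 .
\end{equation}
It therefore suffices to make $|h|$ large on the unit ball. Note also that $\underline v(P)\le0\le v^*(P)$.

\subsection{Coefficients of Complex Polynomials}

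\begin{lemma}\label{le.cauchy}
If $\varphi(s)=\sum_{k=0}^dc_ks^k$ is a complex polynomial, then $\max_{\zeta\in\Omega}|\varphi(\zeta)|\ge|c_k|$ for every $k$.
\end{lemma}
\begin{proof}
Since $\sum_{\zeta\in\Omega}\zeta^l=0$ for $0<|l|\le d$, the average of $\zeta^{-k}\varphi(\zeta)$ over $\Omega$ is $c_k$.
\end{proof}

Let $Q(\bx,\by)=\frac12\by^\top\nabla^2h(\bx)\by$ be the coefficient of $s^2$ in $h(\bx+s\by)$, for $\bx,\by\in\mC^{2n}$. It is a complex polynomial, homogeneous of degree $d-2$ in $\bx$ and of degree $2$ in $\by$. From $h(\bz+s\bz)=(1+s)^dh(\bz)$ we get
\begin{equation}\label{eq.diag}
Q(\bz,\bz)=\binom d2h(\bz).
\end{equation}

\section{Probability Inequality for Complex Forms}\label{sec.prob}

In this section $\bxi$ is uniform on $\bS^n$, and $\xi_1$ is its first complex coordinate. The modulus of $\xi_1$ has an explicit distribution, which takes the place of all tail estimates.

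\begin{lemma}\label{le.exact}
$\Prob\{|\xi_1|\ge t\}=p$.
\end{lemma}
\begin{proof}
Realize $\bxi$ as a normalized standard complex Gaussian vector. The squared moduli $X_1,\dots,X_{2n}$ of the Gaussian coordinates are independent exponential variables of mean $1$. With $r=t^2/(1-t^2)$, the probability equals
\[
\Prob\{X_1\ge r(X_2+\dots+X_{2n})\}=E\big[e^{-r(X_2+\dots+X_{2n})}\big]=(1+r)^{-(2n-1)}=p.\qedhere
\]
\end{proof}

Lemma \ref{le.cauchy} carries this from a coordinate to an arbitrary form.

\begin{theorem}\label{thm.prob}
Let $g$ be a complex homogeneous polynomial on $\mC^{2n}$ of degree $m\le d$, and let $\bz\in\bS^n$. Then
$$
\Prob\big\{|g(\bxi)|\ge t^m|g(\bz)|\big\}\ge\frac p{d+1}.
$$
\end{theorem}
\begin{proof}
After a unitary change of coordinates, $\bz=(1,0,\dots,0)$. Write $\bxi=(\xi_1,\xi')$ with $\xi'\in\mC^{2n-1}$. The polynomial $s\mapsto g(\xi_1,s\xi')$ has constant term $\xi_1^mg(\bz)$. So if $|\xi_1|\ge t$, Lemma \ref{le.cauchy} shows that $|g|\ge t^m|g(\bz)|$ at one of the $d+1$ points $(\xi_1,\zeta\xi')$, $\zeta\in\Omega$. Each of these points has the same distribution as $\bxi$. The union bound and Lemma \ref{le.exact} give the claim.
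\end{proof}

\section{Approximation for Homogeneous Polynomial Optimization}\label{sec.main}

Algorithm \ref{alg.A} works directly on $(P)$. Each trial uses one random point and one eigenvector.

\begin{algorithm}[ht]
\caption{One-Point Algorithm for $(P)$}\label{alg.A}
1. Draw $\bxi$ uniformly from $\bS^n$.\\
2. Find $\by\in\bS^n$ maximizing $\re Q(\bxi,\by)$, that is, a leading eigenvector of this real quadratic form on $\mR^{4n}$.\\
3. Record the points $\bx_\zeta=\big((d-2)\bxi+2\zeta\by\big)/d$ for $\zeta\in\Omega$.\\
4. Run Steps 1--3 independently $T=\lceil\frac{d+1}p\ln\frac1\epsilon\rceil$ times. Return $[\hat\bx]$, where $\hat\bx$ is a recorded point with the largest value of $|h|$.
\end{algorithm}

\begin{theorem}\label{thm.main}
Algorithm \ref{alg.A} runs in polynomial time. With probability at least $1-\epsilon$, its output $\bx\in\bS^n$ satisfies
$$
\re\bH(\bx)\ge\kappa_d\,t^{d-2}v^*(P)\ge2\tau(P)v^*(P),\qquad\text{where }\ \kappa_d=\frac{2d(d-1)(d-2)^{d-2}}{d^d}.
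$$
In particular, \eqref{eq.odd} and \eqref{eq.even} hold.
\end{theorem}
\begin{proof}
Let $\bz$ be optimal for $(P)$, so that $|h(\bz)|\ge v^*(P)$. In each trial, comparing $\by$ with the vectors $\lambda\bz$, $|\lambda|=1$, gives $\re Q(\bxi,\by)\ge|Q(\bxi,\bz)|$. Apply Theorem \ref{thm.prob} to $g=Q(\cdot,\bz)$ and use \eqref{eq.diag}. With probability at least $p/(d+1)$,
\begin{equation}\label{eq.good}
|Q(\bxi,\by)|\ge|Q(\bxi,\bz)|\ge\binom d2t^{d-2}v^*(P).
\end{equation}
The probability that \eqref{eq.good} fails in all $T$ trials is thus at most $e^{-Tp/(d+1)}\le\epsilon$.

The points $\bx_\zeta$ lie in the unit ball by the triangle inequality. Lemma \ref{le.cauchy}, applied to the coefficient of $s^2$ in $h\big(((d-2)\bxi+2s\by)/d\big)$, gives
\begin{equation}\label{eq.round}
\max_{\zeta\in\Omega}|h(\bx_\zeta)|\ge\frac{4(d-2)^{d-2}}{d^d}\,|Q(\bxi,\by)|.
\end{equation}
Together, \eqref{eq.phase}, \eqref{eq.good} and \eqref{eq.round} prove the first inequality of the theorem. The second follows from $(d-2)^{d-2}\ge(d-2)!$. Since $\underline v(P)\le0\le v^*(P)$, we obtain \eqref{eq.odd} and \eqref{eq.even}.

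Each trial takes polynomial time, so it remains to bound $1/p$. From $-\ln(1-u)\le u/(1-u)$,
\begin{equation}\label{eq.time}
\frac1p\le\exp\Big(\frac{2nt^2}{1-t^2}\Big)=n^{2\gamma}\exp\Big(\frac{2nt^4}{1-t^2}\Big)=O_\gamma(n^{2\gamma}),
\end{equation}
because $nt^4=\gamma^2(\ln n)^2/n\to0$ as $n\to\infty$.
\end{proof}

\begin{remark}
We have $\kappa_d=2(1-1/d)(1-2/d)^{d-2}\ge e^{-2}$, whereas $d^{-d}d!$ decays exponentially in $d$. For fixed $\epsilon$, Algorithm \ref{alg.A} makes $O_\gamma(dn^{2\gamma})$ trials. The number prescribed in \cite{HJWZ} has order $(n^{4.5\gamma}\sqrt{\ln n})^{d-2}$.
\end{remark}

\section{Approximation by Tensor Relaxation}\label{sec.relax}

Theorem 5.1 of \cite{HJWZ} names a particular algorithm, so we also verify the guarantee for it. Let $\bF$ be the symmetric $\mH$-multilinear form with $\bF(\bx,\dots,\bx)=\bH(\bx)$. Put $\omega=-1$ for odd $d$ and $\omega=e^{\bi\pi/d}$ for even $d$. In both cases $\bH(\omega\bx)=-\bH(\bx)$.

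\begin{algorithm}[ht]
\caption{Algorithms 1 and 2 of \cite{HJWZ}, with Step 4 corrected for even $d$}\label{alg.B}
1. Draw $\bxi^1,\dots,\bxi^{d-2}$ independently and uniformly from $\bS^n$. Find $\bxi^{d-1},\bxi^d\in\bS^n$ maximizing $\re\bF(\bxi^1,\dots,\bxi^d)$, which is a real singular value problem.\\
2. Run Step 1 independently at least $p^{-(d-2)}\ln\frac1\epsilon$ times, and keep the best tuple $(\hat\bx^1,\dots,\hat\bx^d)$.\\
3. Find $\beta\in\{\pm1\}^d$ such that $\hat\bx=\frac1d\sum_k\beta_k\hat\bx^k$ satisfies $\beta_1\cdots\beta_d\re\bH(\hat\bx)\ge d^{-d}d!\re\bF(\hat\bx^1,\dots,\hat\bx^d)$.\\
4. Return the better of $\hat\bx/\|\hat\bx\|$ and $\omega\hat\bx/\|\hat\bx\|$ (any unit vector if $\hat\bx=\boldsymbol 0$).
\end{algorithm}

By \eqref{eq.time}, polynomially many trials meet the requirement of Step 2. The number used in \cite{HJWZ} meets it too. That number is $\theta^{-(d-2)}\ln\frac1\epsilon$, where $\theta=c(\gamma)/(n^{4.5\gamma}\sqrt{\ln n})$ is chosen as a lower bound for $\Prob\{\re\xi_1\ge t\}$, so $\theta\le p$ by Lemma \ref{le.exact}.

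\begin{proposition}
With probability at least $1-\epsilon$, the output of Algorithm \ref{alg.B} satisfies the inequalities in both \eqref{eq.odd} and \eqref{eq.even}, whatever the parity of $d$.
\end{proposition}
\begin{proof}
Write $\bF=f+\tilde f\bj$ with $f,\tilde f$ complex multilinear, and let $\bz$ be optimal for $(P)$. In suitable unitary coordinates a complex linear form $\ell$ is $\|\ell\|$ times the first coordinate, so Lemma \ref{le.exact} gives $\Prob\{|\ell(\bxi)|\ge t|\ell(\bz)|\}\ge p$. Replace the first $d-2$ arguments of $f(\bz,\dots,\bz)$ by $\bxi^1,\dots,\bxi^{d-2}$ in turn, each time conditioning on the earlier draws. With probability at least $p^{d-2}$,
$$
|f(\bxi^1,\dots,\bxi^{d-2},\bz,\bz)|\ge t^{d-2}v^*(P).
$$
Multiplying the last argument by a suitable unit complex number turns this modulus into a value of $\re\bF$. Hence $\re\bF(\hat\bx^1,\dots,\hat\bx^d)\ge t^{d-2}v^*(P)$ with probability at least $1-\epsilon$.

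The signs in Step 3 exist by the polarization argument of \cite{HLZ}. In $\bH(\frac1d\sum_k\beta_k\hat\bx^k)$, the monomial $\beta_1\cdots\beta_d$ has coefficient $d^{-d}d!\bF(\hat\bx^1,\dots,\hat\bx^d)$, and every other monomial omits some $\beta_k$. So the right side of the inequality in Step 3 is the average of its left side over $\beta$. Thus $|\re\bH(\hat\bx)|\ge\tau(P)v^*(P)$. As $\|\hat\bx\|\le1$, Step 4 gives \eqref{eq.odd}. Adding $-\underline v(P)\ge-\re\bH(\omega\bz)=v^*(P)\ge\tau(P)v^*(P)$ gives \eqref{eq.even}.
\end{proof}

\section{Conclusions}

Problem $(P)$ amounts to maximizing the modulus of a complex form. From this viewpoint, the guarantee of \cite{HJWZ} follows from the distribution of one coordinate and two uses of Cauchy's estimate. The same argument gives an ordinary approximation ratio in every degree, a constant bounded away from zero, and a number of trials whose exponent does not depend on $d$.

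\appendix
\section*{Appendix A: The Original Last Step for Even Degree}

For even $d$, the algorithm of \cite{HJWZ} returns $\bx'/\|\bx'\|$, where $\bx'=\sum_k\beta_k\hat\bx^k$ and $\beta_1\cdots\beta_d=1$. Its analysis bounds $\re\bH(\bx'/d)$ from below and then normalizes. Normalization can lower the objective when $\re\bH(\bx')<0$, and the following example shows that \eqref{eq.even} can then fail.

Fix $n$ and $\gamma$, and let $\bH(\bx)$ be the fourth power of the first quaternion coordinate of $\bx$. The elements $\bb_\pm=(1\pm\bj)/\sqrt2$ form a complex orthonormal basis of $\mH$, with $\bb_+\bb_-=0$ and $\bb_\pm^4=2\pm2\bj$. If $\bx^k$ has first coordinate $u_k\bb_++v_k\bb_-$, then
$$
\re\bF(\bx^1,\dots,\bx^4)=2\re(u_1u_2u_3u_4+v_1v_2v_3v_4).
$$
The maximum over $\bx^3,\bx^4\in\bS^n$ is $2M$, where $M=\max\{|u_1u_2|,|v_1v_2|\}\le1$. Put $\bw=(e^{\bi\pi/4}\bb_+,0,\dots,0)$. Then $v^*(P)=2$, $\re\bH(\bw)=-2=\underline v(P)$, and the tuple $(\bw,\bw,\bw,-\bw)$ maximizes $\re\bF$. For this tuple, every $\beta$ with product $1$ gives $\bx'=\pm2\bw$, so the output is a global \textit{minimizer}. By continuity, \eqref{eq.even} fails for all tuples in some neighborhood $U$ of this one.

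Now let the bilinear solver, whenever $|u_1u_2|>|v_1v_2|$, return the optimal pair $(\bw,\lambda\bw)$, where $|\lambda|=1$ is chosen to make $u_1u_2u_3u_4>0$. As $\epsilon\to0$, the number of trials tends to infinity, and in the best trial $M\to1$ in probability. By symmetry, that trial has $|u_1u_2|>|v_1v_2|$ with probability $1/2$. Its selection depends only on moduli, so the arguments of $u_1$ and $u_2$ remain uniform, independent of each other and of the moduli. The best tuple therefore lies in $U$ with probability bounded away from zero as $\epsilon\to0$. For this admissible solver and small $\epsilon$, inequality \eqref{eq.even} fails with probability greater than $\epsilon$.

\end{document}
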